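\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Coefficient-Free Multifidelity Monte Carlo]{A Coefficient-Free Multifidelity Monte Carlo Method for Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multifidelity Monte Carlo (MFMC) method is proposed which uses no control variate coefficients. Given mean sample sizes $m_1\le\dots\le m_k$ and integrable models whose low-fidelity outputs have $q-1$ components in total, it returns a convex combination of high-fidelity evaluations, with inputs and weights chosen from low-fidelity data alone. This one estimator is proved to be a conditional expectation of the MFMC estimator with binomial sample sizes, for all scalar or matrix coefficients at once. It is therefore unbiased, and at least as accurate as each of these estimators for every high-fidelity output and every continuous convex loss. For square-integrable scalar models, its variance is at most the usual MFMC variance with optimal coefficients. For fixed $k$, model $i$ is evaluated at most $m_i+O(\sqrt{m_iq}\,\Lambda+q\Lambda^2)$ times in expectation, where $\Lambda=\log(8+m_i+q)$. A two-model example shows that quadrature rules with this guarantee need an excess of order $\sqrt{m_1q}$. A variant, which may be biased, has a larger but deterministic bound on its cost and increases nonnegative convex risks by a factor arbitrarily close to one. Only model evaluations are counted as cost.
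\end{abstract}

\maketitle

\section{Introduction}

Multifidelity Monte Carlo (MFMC) estimation \cite{pwg} corrects a few evaluations of an expensive model with many evaluations of cheaper ones. Gruber, Gunzburger, Ju and Wang \cite{ggjw} adapted it to the budgets of large simulations, which may allow only one or two high-fidelity runs. A second obstacle remains in that setting. The corrections are multiplied by coefficients which depend on the joint law of the models, and learning these can cost far more than the estimation itself. For instance, the experiments in \cite{ggjw} have budgets of at most 64 high-fidelity runs, while their correlations are computed from 100 or 1000 runs of every model. Moreover, each quantity of interest needs its own coefficients, and those which minimize the variance need not be the best for a maximum norm or a tail bound.

This work shows that the coefficients can be removed altogether. Algorithm~\ref{alg:bal} selects and weights the inputs of each model so that all correction terms vanish. The selection is arranged so that the result is a \emph{conditional expectation} of the MFMC estimator with binomial sample sizes, whatever coefficients that estimator uses (cf.\ Theorem~\ref{thm:main}). By Jensen's inequality, one weighted sample is then as good as an oracle which tunes the coefficients separately for each output and each continuous convex loss. This holds at all sample sizes, for any integrable models with finite-dimensional low-fidelity outputs. For a fixed number of models, the expected price of $q$ control variates at sample size $m$ is $O(\sqrt{mq}+q)$ extra evaluations up to logarithms, and the order $\sqrt{mq}$ cannot be improved in general (cf.\ Theorem~\ref{thm:lower}). The sample sizes themselves remain an input of the method.

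Before giving the details, it is useful to place this among earlier results. Approximate control variates \cite{acv} and multilevel best linear unbiased estimators \cite{su,cww} optimize larger families of coefficients, assuming that the covariances are known. Recent work treats integer allocations \cite{liang} and high-dimensional outputs \cite{dtt}, while unknown covariances have been handled by adaptive exploration \cite{xkkn} and by adjusting small pilot studies \cite{stanley}. The idea of choosing a sample so that auxiliary means are reproduced is also well established. It underlies the cube method \cite{dt}, whose asymptotic efficiency is studied in \cite{dhv}, the Ermakov--Zolotukhin rule \cite{ez}, and positive quadrature by recombination \cite{hol,nsu}. Randomized least squares gives related mean-square bounds \cite{dc}, and the Gram--Schmidt walk design combines approximate balance with sub-Gaussian tails \cite{hssz}. Convex order has recently been used in vector balancing and quadrature by Ercan \cite{ercan}. What appears to be new here is a sparse, exactly balanced sample which is dominated in convex order by the independent sample itself, with no constant factor lost. The next Section describes the estimators with which it will be compared.

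\section{Overview of MFMC}\label{sec:mfmc}

Let $Z$ be a random input with values in $\mathcal D$. The high-fidelity model $f^1:\mathcal D\to\mathbb B$ takes values in a separable Banach space, and the low-fidelity models are $f^i:\mathcal D\to\R^{d_i}$ with $d_i\ge1$ for $2\le i\le k$. All $f^i(Z)$ are assumed integrable, and the target is $y=\E[f^1(Z)]$. Collect the constant function and the models below level $i$ into
\[
\varphi_i=(1,f^{i+1},\dots,f^k):\mathcal D\to\R^{q_i},\qquad q_i=1+\sum_{l>i}d_l .
\]
Fix real numbers $0<m_1\le\dots\le m_k=N$ with $N$ an integer, and let $z_1,\dots,z_N$ be i.i.d.\ copies of $Z$. Nested sets $T_1\subset\dots\subset T_k=\{1,\dots,N\}$ define measures $P_i=m_i^{-1}\sum_{j\in T_i}\delta_{z_j}$. Write $Pf=\int f\,dP$. Any family $A$ of linear maps $A_i:\R^{q_i}\to\mathbb B$ then gives an estimator
\begin{equation}\label{eq:mfmc}
P_1f^1+\sum_{i=1}^{k-1}A_i\left(P_{i+1}\varphi_i-P_i\varphi_i\right)
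=P_kf^1+\sum_{i=1}^{k-1}(P_i-P_{i+1})r_i,\qquad r_i=f^1-A_i\varphi_i .
\end{equation}

Two choices of the sets will be used. If the $m_i$ are integers and $T_i=\{1,\dots,m_i\}$, the estimator \eqref{eq:mfmc} is denoted by $\hat y_A^{\rm fix}$. For scalar models and $A_i\varphi_i=\alpha_{i+1}f^{i+1}$ it is the estimator of \cite{pwg,ggjw}. If these models have finite variances $\sigma_i^2$ and correlations $\rho_{1,i}$ with $f^1$, its variance is
\begin{equation}\label{eq:classical}
e(\mathbf m,\boldsymbol\alpha)=\frac{\sigma_1^2}{m_1}+\sum_{i=2}^k\left(\frac1{m_{i-1}}-\frac1{m_i}\right)\left(\alpha_i^2\sigma_i^2-2\alpha_i\rho_{1,i}\sigma_1\sigma_i\right).
\end{equation}

In the second choice, familiar from randomized multilevel methods \cite{rg}, each element of $T_{i+1}$ is kept in $T_i$ with probability $\theta_i=m_i/m_{i+1}$, independently of everything else. Then $|T_i|$ is binomial with mean $m_i$, and \eqref{eq:mfmc} is denoted by $\hat y_A$. The terms $(P_i-P_{i+1})r_i$ are martingale differences as $i$ decreases. Hence $\hat y_A$ is unbiased, and for square-integrable models and $\mathbb B=\R$,
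\begin{equation}\label{eq:var}
\Var[\hat y_A]=\frac{\sigma_1^2}{m_k}+\sum_{i=1}^{k-1}\left(\frac1{m_i}-\frac1{m_{i+1}}\right)\E[r_i(Z)^2].
\end{equation}

\begin{remark}\label{rem:same}
For scalar models, the choice $A_i\varphi_i=y+\alpha_{i+1}(f^{i+1}-\E f^{i+1})$ makes \eqref{eq:var} equal to \eqref{eq:classical}. This choice involves the unknown means. That causes no difficulty, since $\hat y_A$ serves only as a benchmark and is never computed.
\end{remark}

\section{A Balanced MFMC Algorithm}\label{sec:new}

The construction rests on one notion. Call a random vector $x\in[0,1]^n$ a \emph{$\theta$-thinning} if it can be coupled with a vector $b$ of i.i.d.\ Bernoulli$(\theta)$ entries so that $\E[b\mid x]=x$. Call it \emph{balanced} for $a_1,\dots,a_n\in\R^q$, where $q\ge1$, if
\[
\sum_j x_ja_j=\theta\sum_j a_j\qquad\text{almost surely.}
\]
The thinning $x=b$ has about $\theta n$ nonzero entries but is usually not balanced, while $x=\theta\one$ is balanced but has full support. The aim is to have both properties together.

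A thinning of a subset of the indices will always be extended by $x_j=\theta$ on the others. The couplings below are explicit, and they depend measurably on the $a_j$ when ties are broken lexicographically. They can therefore be applied in succession.

\begin{lemma}\label{lem:comp}
Let $\xi$ be a random element, and let $x^1,\dots,x^r$ be drawn successively. Suppose that, given $\xi,x^1,\dots,x^{l-1}$, the vector $x^l$ is a $\theta_l$-thinning with a measurable choice of coupling, where $\theta_l$ is deterministic. Then there are vectors $b^l$ with i.i.d.\ Bernoulli$(\theta_l)$ entries, independent of each other and of $\xi$, such that
\[
\E[b^1_j\cdots b^l_j\mid \xi,x^1,\dots,x^r]=x_j^1\cdots x_j^l\qquad\text{for all } j,l.
\]
\end{lemma}

\begin{proof}
Draw the pairs $(x^l,b^l)$ successively from their couplings, which depend only on $\xi,x^1,\dots,x^{l-1}$. The law of $b^l$ given $\xi$ and the earlier pairs is always the same product law, which proves independence. No draw depends on an earlier $b^l$. Thus, given $\xi,x^1,\dots,x^r$, the $b^l$ are independent with means $x^l$.
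\end{proof}

The first step is to reveal most of $b$ while leaving the conditional mean of $\sum_jb_ja_j$ unchanged. For this, $b-\theta\one$ is realized as the score of a location model whose negative log-likelihood is the quantile regression loss \cite{kb}, and only the residual is observed. The classical fact that a score is centered given the residual (see \cite{pitman} for this conditioning) then gives balance. Two facts from \cite[Section 5]{lv} are needed. First, a linear functional of a vector with a log-concave density on an affine space is constant or has a log-concave density. Second, a centered real variable $\zeta$ with log-concave density $h$ and standard deviation $\omega$ satisfies
\begin{equation}\label{eq:lc}
\sup h\le 1/\omega,\qquad \PP(|\zeta|>L\omega)\le e^{1-L}\quad (L\ge1).
\end{equation}

\begin{lemma}\label{lem:score}
There is a universal constant $c$ with the following property. Let $a_1,\dots,a_n\in\R^q$, $0<\theta<1$ and $L\ge1$. There are i.i.d.\ Bernoulli$(\theta)$ variables $b_j$, a $\sigma$-field $\HH$, and an $\HH$-measurable set $S\subset\{1,\dots,n\}$ such that
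\[
\sum_j(\E[b_j\mid\HH]-\theta)a_j=0,\qquad
\PP(\supp b\not\subset S)\le ne^{1-L},\qquad
\E|S|\le\theta n+cL\bigl(\sqrt{\theta nq}+q\bigr).
\]
\end{lemma}

\begin{proof}
Put $\nu=\theta(1-\theta)$ and $\psi(s)=\max\{(1-\theta)s,-\theta s\}$. Let $t_1,\dots,t_n$ be i.i.d.\ with density $g=\nu e^{-\psi}$, and set $b_j=\one\{t_j>0\}$. Then $\PP(b_j=1)=\theta$, and $\psi'(t_j)=b_j-\theta$ almost surely. Define
\[
W=\{(\langle v,a_j\rangle)_{j=1}^n: v\in\R^q\},
\]
and let $\HH$ be generated by the coset $t+W$.

\emph{Two identities.} Given $\HH$, the vector $t$ has density proportional to $e^{-F}$ on its coset, where $F(t)=\sum_j\psi(t_j)$. This density is Lipschitz and decays exponentially, so integration by parts is allowed. Integrating its derivative in a direction $w\in W$ gives $\E[\langle b-\theta\one,w\rangle\mid\HH]=0$, which is the first assertion. With $\bar t=\E[t\mid\HH]$, integrating the divergence of $(t-\bar t)e^{-F}$ over the coset gives
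\begin{equation}\label{eq:div}
\sum_j\Cov[b_j,t_j\mid\HH]=\dim W\le q .
\end{equation}
If $t'$ is a conditionally independent copy of $t$ given $\HH$, then
\begin{equation}\label{eq:cov}
\Cov[b_j,t_j\mid\HH]=\E\bigl[(t_j-t_j')\one\{t_j>0\ge t'_j\}\mid\HH\bigr]\ge0 .
\end{equation}

\emph{The set $S$.} At most $q$ coordinate vectors $e_j$ lie in $W$. Put their indices in $S$, and fix any other $j$. Deleting coordinate $j$ maps $W$ injectively onto a space $W_j$, so there is a linear functional $\lambda$ with $w_j=\lambda(w_{-j})$ for all $w\in W$. Let $\HH_j$ be generated by $t_{-j}+W_j$, and set
\[
\zeta=\E[\lambda(t_{-j})\mid\HH_j]-\lambda(t_{-j}).
\]
Two vectors differ by an element of $W$ exactly when they give the same coset $t_{-j}+W_j$ and the same value of $t_j-\lambda(t_{-j})$. Hence $\HH$ is generated by $\HH_j$ and $t_j+\zeta$. Given $\HH_j$, the variable $t_j$ has density $g$ and is independent of $\zeta$. Furthermore, $\zeta$ is centered, and it is either zero or has a log-concave density $h$. Let $\omega$ be its conditional standard deviation, and put
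\[
j\in S\quad\Longleftrightarrow\quad t_j+\zeta\ge-L\omega .
\]
If $b_j=1$ and $j\notin S$, then $\zeta<-L\omega$. Thus \eqref{eq:lc} and a union bound give the second assertion. Since $g\le\nu$ and probabilities are at most one,
\begin{equation}\label{eq:incl}
\PP(j\in S\mid\HH_j)\le\min\{1,\theta+(L+1)\nu\omega\}\le\theta+(L+1)\nu\tau,\qquad \tau=\min\{\omega,1/\nu\}.
\end{equation}

\emph{The size of $S$.} Let $\kappa_j$ be the expectation of \eqref{eq:cov} given $\HH_j$. It will be shown that
\begin{equation}\label{eq:kappa}
\kappa_j\ge2^{-15}\nu\tau\min\{\tau,1\}.
\end{equation}
Assume $\omega>0$, since otherwise this is trivial. Given $\HH_j$, the pair $(t_j,t_j')$ has density
\[
\gamma(s,s')=g(s)g(s')\int\frac{h(v-s)h(v-s')}{(g*h)(v)}\,dv,
\]
where $g*h\le\min\{\nu,1/\omega\}=\nu\tau/\omega$. Let $|d|\le\omega/4$. Since $h$ is unimodal,
\[
\int(h(v)-h(v+d))_+\,dv\le|d|\sup h\le\tfrac14 .
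\]
By Chebyshev's inequality, $h$ has mass at least $3/4$ on $[-2\omega,2\omega]$. The minimum of $h(v)$ and $h(v+d)$ therefore has integral at least $1/2$ on this interval, and the Cauchy--Schwarz inequality gives $\int h(v)h(v+d)\,dv\ge1/(16\omega)$. Consequently,
\[
\gamma(s,s')\ge\frac{g(s)g(s')}{16\nu\tau}\qquad\text{whenever }|s-s'|\le\omega/4 .
\]
Suppose $\theta\le1/2$, and consider the rectangle $0<s<\min\{\tau,1\}/8$, $-\tau/8<s'<0$. There $\psi(s)\le1/8$ and $\psi(s')\le1/4$, so $\gamma\ge\nu/(32\tau)$. Integrating $s-s'\ge|s'|$ against this bound proves \eqref{eq:kappa}. If $\theta>1/2$, the same argument applies with the two side lengths exchanged.

Now \eqref{eq:kappa} implies $\nu\tau\le2^{15}(\sqrt{\nu\kappa_j}+\kappa_j)$, while \eqref{eq:div} and \eqref{eq:cov} imply $\sum_j\E\kappa_j\le q$. Summing \eqref{eq:incl} and using the Cauchy--Schwarz inequality yields
\[
\E|S|\le q+\theta n+2^{15}(L+1)\bigl(\sqrt{\nu nq}+q\bigr).
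\]
Since $\nu\le\theta$, this is the third assertion.
\end{proof}

The thinning $\E[b\mid\HH]$ is balanced and typically very small outside $S$, but it need not vanish there. Discarding the small entries would destroy both the balance and the coupling. The next result removes them exactly. It holds back a few indices, chosen as a barycentric spanner \cite{ak}, and uses them to absorb the error.

\begin{lemma}\label{lem:cut}
There is a universal constant $C_0\ge1$ such that, for $1/4\le\theta\le1$, any $a_1,\dots,a_n\in\R^q$ admit a balanced $\theta$-thinning with
\[
\E|\supp x|\le\bigl(\sqrt{\theta n}+C_0\sqrt q\,\log(e+n)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
If $(1-\theta)n\le1$, take $x=\theta\one$. If all $a_j$ vanish, take $x=b$. Otherwise $\min\{\theta,1-\theta\}\ge1/(4n)$, and after decreasing $q$ it may be assumed that the $a_j$ span $\R^q$, so that $q\le n$. Choose a set $B$ of $q$ indices maximizing $|\det(a_j)_{j\in B}|$, and use $(a_j)_{j\in B}$ as the coordinate basis. By Cramer's rule, $\|a_j\|_\infty\le1$ for all $j$.

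Apply Lemma~\ref{lem:score} to the set $R$ of remaining indices, with $L=1+\log(8n^5)$. Let $\pi$ be the conditional law of its Bernoulli vector given $\HH$, and let $\beta$ be the $\pi$-probability that the support is not contained in $S$. Put $\eta=1/(8n^3)$. A new vector $b=(b_R,b_B)$ is now constructed conditionally on $\HH$. Write $\pi_B$ for the product Bernoulli$(\theta)$ law on $\{0,1\}^B$.

If $\beta>\eta$, draw $b$ from $\pi\otimes\pi_B$ and let $x$ be the mean of this law. It is balanced by Lemma~\ref{lem:score}.

If $\beta\le\eta$, write $\pi=(1-\eta)\pi_0+\eta\pi_1$, where $\pi_0$ is $\pi$ conditioned on having support in $S$. Then $\pi_1$ is a probability law, under which the support leaves $S$ with probability $\beta/\eta$. Draw $u\sim\pi_1$, let $\bar u$ be the mean of $\pi_1$, and put
\[
\Delta=\eta\sum_{j\in R}(u_j-\bar u_j)a_j\in\R^B .
\]
Then $\E[\Delta\mid\HH]=0$ and $\|\Delta\|_1\le\eta nq\le(1-\eta)\min\{\theta,1-\theta\}$. It follows that
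\[
\pi_B^\Delta(v)=\pi_B(v)\Bigl(1-\sum_{j\in B}\frac{\Delta_j(v_j-\theta)}{(1-\eta)\theta(1-\theta)}\Bigr),\qquad v\in\{0,1\}^B,
\]
is a probability law with mean $\theta\one-\Delta/(1-\eta)$. Draw $b$ from
\begin{equation}\label{eq:mix}
(1-\eta)\,\pi_0\otimes\pi_B^\Delta+\eta\,\delta_u\otimes\pi_B ,
\end{equation}
and let $x$ be the mean of this law. Then $x_R$ is the mean of $\pi$ plus $\eta(u-\bar u)$, while $x_B=\theta\one-\Delta$. The two parts contribute $\Delta$ and $-\Delta$ to $\sum_j(x_j-\theta)a_j$, so $x$ is balanced. Its support lies in $B\cup S\cup\supp u$. Since $\pi_B^\Delta$ is affine in $\Delta$, the average of \eqref{eq:mix} over $u$ is exactly $\pi\otimes\pi_B$.

In both cases $b$ has law $\pi\otimes\pi_B$ given $\HH$. Its entries are therefore i.i.d.\ Bernoulli$(\theta)$, and $\E[b\mid x]=x$ by construction. In both cases the conditional probability that $\supp x\not\subset B\cup S$ is at most $\beta/\eta$. Hence
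\[
\E|\supp x|\le q+\E|S|+n\,\E\beta/\eta\le q+\E|S|+1,
\]
and the bound on $\E|S|$ completes the proof.
\end{proof}

Repeating this construction removes the restriction on $\theta$ and makes the excess depend on $n$ only through $\theta n$. Write $\Lambda(m,q)=\log(8+m+q)$.

\begin{lemma}\label{lem:thin}
There is a universal constant $C_1\ge1$ such that, for $0<\theta\le1$, any $a_1,\dots,a_n\in\R^q$ admit a balanced $\theta$-thinning with
\[
\E|\supp x|\le\bigl(\sqrt{\theta n}+C_1\sqrt q\,\Lambda(\theta n,q)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Put $m=\theta n$, $K=8+m+q$ and $\Lambda=\log K$, and note that $\Lambda(4m,q)\le\frac53\Lambda$. For $\theta\ge1/4$ the claim follows from Lemma~\ref{lem:cut} if $C_1\ge2C_0$. For $\theta<1/4$, assume inductively that it holds for a balanced $4\theta$-thinning $x'$. Then
\[
G:=(\E|\supp x'|)^{1/2}\le2\sqrt m+\tfrac53C_1\sqrt q\,\Lambda\le4C_1K .
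\]
Given $x'$, let $x''$ be the $\frac14$-thinning of Lemma~\ref{lem:cut} for the vectors $x'_ja_j$ with $j\in\supp x'$. The product $x_j=x'_jx''_j$ is balanced, and it is a $\theta$-thinning by Lemma~\ref{lem:comp}. Minkowski's inequality and the concavity of $\log^2$ on $[e,\infty)$ give
\[
(\E|\supp x|)^{1/2}\le\tfrac12G+C_0\sqrt q\log(e+G^2)
\le\sqrt m+\Bigl(\tfrac56C_1+C_0\bigl(2+\log(17C_1^2)\bigr)\Bigr)\sqrt q\,\Lambda .
\]
The last bracket is at most $C_1$ when $C_1$ is large enough.
\end{proof}

These thinnings can now replace the independent selections of Section~\ref{sec:mfmc}, as outlined in Algorithm~\ref{alg:bal}. The supports of its weight vectors $X^i$ are nested, so every value of $\varphi_i$ that it needs has already been computed. No mean, variance or correlation is used.

\begin{algorithm}[!ht]
\caption{Balanced MFMC Estimation}\label{alg:bal}
\begin{algorithmic}[1]
\Require Real numbers $0<m_1\le\dots\le m_k=N$, with $N$ an integer.
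\State Draw i.i.d.\ inputs $z_1,\dots,z_N$ and set $X^k=\one\in\R^N$.
\For{$i=k-1,\dots,1$}
\State Evaluate $f^{i+1}(z_j)$ and set $a_j=X^{i+1}_j\varphi_i(z_j)$ for $j\in\supp X^{i+1}$.
\State\label{line:draw} Draw the balanced $\theta_i$-thinning $x^i$ of Lemma~\ref{lem:thin} for these vectors, with $\theta_i=m_i/m_{i+1}$.
\State Set $X^i_j=x^i_jX^{i+1}_j$ for all $j$.
\EndFor
\State Evaluate $f^1(z_j)$ for $j\in\supp X^1$.
\State \Return $\tilde y=m_1^{-1}\sum_jX^1_jf^1(z_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:mfmc}, the weights $X_j^1/m_1$ of Algorithm~\ref{alg:bal} are nonnegative, sum to one, and do not depend on $f^1$. The algorithm can be coupled with the binomial sets $T_i$ so that, with $\GG$ generated by the inputs and the thinnings,
\begin{equation}\label{eq:rb}
\tilde y=\E[\hat y_A\mid\GG]\qquad\text{for every $f^1$ and every $A$.}
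\end{equation}
In particular, $\tilde y$ is unbiased, and every continuous convex $\ell:\mathbb B\to\R$ satisfies
\begin{equation}\label{eq:dom}
\E\,\ell(\tilde y-y)\le\inf_A\E\,\ell(\hat y_A-y).
\end{equation}
For a universal constant $C$, the number $n_i$ of evaluations of $f^i$ satisfies
\begin{equation}\label{eq:count}
\E n_i\le\bigl(\sqrt{m_i}+C(k-i)\sqrt{q_i}\,\Lambda(m_i,q_i)\bigr)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $Q_i=m_i^{-1}\sum_jX^i_j\delta_{z_j}$. Balance at level $i$ says that
\[
Q_i\varphi_i=\frac{\theta_i}{m_i}\sum_jX_j^{i+1}\varphi_i(z_j)=Q_{i+1}\varphi_i .
\]
The first component of $\varphi_i$ is $1$, so each $Q_i$ is a probability measure. Apply Lemma~\ref{lem:comp} to $\xi=(z_1,\dots,z_N)$ and $x^{k-1},\dots,x^1$, and set $T_i=\{j:b^i_j\cdots b^{k-1}_j=1\}$. These sets are independent of the inputs and have the law prescribed in Section~\ref{sec:mfmc}. Moreover $\PP(j\in T_i\mid\GG)=X^i_j$, so $\E[P_i\mid\GG]=Q_i$. Therefore
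\[
\E[\hat y_A\mid\GG]=Q_1f^1+\sum_{i<k}A_i(Q_{i+1}\varphi_i-Q_i\varphi_i)=Q_1f^1=\tilde y .
\]
This proves \eqref{eq:rb}, and Jensen's inequality gives \eqref{eq:dom}.

For \eqref{eq:count}, put $G_i=(\E n_i)^{1/2}$ and $H=\sqrt{\theta_i}\,G_{i+1}$. Lemma~\ref{lem:thin}, Minkowski's inequality and concavity give
\begin{equation}\label{eq:rec}
G_k=\sqrt{m_k},\qquad G_i\le H+C_1\sqrt{q_i}\,\Lambda(H^2,q_i).
\end{equation}
Assume \eqref{eq:count} for $i+1$ with $C\ge1$, and let $K=8+m_i+q_i$. The function $\Lambda(m,q)/\sqrt m$ decreases in $m$, while $q_{i+1}\le q_i$ and $k-i\le q_i$. Hence
\[
H\le\sqrt{m_i}+C(k-i-1)\sqrt{q_i}\,\Lambda(m_i,q_i)\le2CK^2 .
\]
It follows that $\Lambda(H^2,q_i)\le(4+\log(5C^2))\Lambda(m_i,q_i)$. Thus \eqref{eq:rec} implies \eqref{eq:count} for $i$, provided $C\ge C_1(4+\log(5C^2))$.
\end{proof}

Since the weights do not depend on $f^1$, one run serves every quantity derived from the high-fidelity simulations. Since they form a probability vector, estimates of distribution functions are monotone and estimates of second moment matrices are positive semidefinite. The next result records three consequences of \eqref{eq:dom}, the last of which returns to fixed sample sizes.

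\begin{corollary}\label{cor:cons}
The estimator $\tilde y$ has the following properties.
\begin{enumerate}
\item[(a)] For square-integrable scalar models, $\Var[\tilde y]\le\inf_A\Var[\hat y_A]\le\inf_{\boldsymbol\alpha}e(\mathbf m,\boldsymbol\alpha)$.
\item[(b)] Let $\mathbb B=\R$. Suppose $|f^1-y|\le c_k$, and that some $A$ has $|r_i|\le c_i$ for $i<k$. With $v=\Var[\hat y_A]$ and $D=\sum_{i\le k}c_i/m_i$,
\[
\PP(|\tilde y-y|\ge s)\le2\exp\Bigl(-\frac{s^2}{2v+2Ds/3}\Bigr),\qquad s>0 .
\]
\item[(c)] Let $0=m_0<m_1<\dots<m_k$ be integers and $s_i=m_i-m_{i-1}$. There is a random factor $\Gamma\ge1$, independent of the inputs, with $(\E\Gamma^2)^{1/2}\le1+(\sum_i1/s_i)^{1/2}$, such that
\[
\E\,\ell(\tilde y-y)\le\E\,\ell\bigl(\Gamma(\hat y_A^{\rm fix}-y)\bigr)
\]
for every $A$ and every continuous convex $\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:dom} and Remark~\ref{rem:same}. For the rest, write $\hat y_A-y=\sum_jU_j$ with the i.i.d.\ centered terms
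\[
U_j=\frac{f^1(z_j)-y}{m_k}+\sum_{i<k}\Bigl(\frac{\one\{j\in T_i\}}{m_i}-\frac{\one\{j\in T_{i+1}\}}{m_{i+1}}\Bigr)r_i(z_j).
\]
In (b), $|U_j|\le D$, so Bernstein's bound gives $\log\E e^{\lambda(\hat y_A-y)}\le\lambda^2v/(2-2|\lambda|D/3)$ for $|\lambda|<3/D$. By \eqref{eq:dom} the same bound holds for $\tilde y$, and the tail estimate follows by Chernoff's method.

In (c), the constant parts of the $A_i\varphi_i$ do not affect $\hat y_A^{\rm fix}$, so choose them to make every $r_i$ centered. Let $J_i=|T_i\setminus T_{i-1}|$, with $T_0=\emptyset$. Given the sets, $\hat y_A-y$ is a sum of $k$ independent blocks, the $i$th of which has $J_i$ i.i.d.\ centered terms. The error $\hat y_A^{\rm fix}-y$ has the same form with $s_i$ terms.

If $J_i\le s_i$, the $i$th block is a conditional expectation of a block of $s_i$ terms. If $J_i>s_i$, it is $J_i/s_i$ times the average of its subblocks of $s_i$ terms. By Jensen's inequality, each block can thus be replaced by $\max\{1,J_i/s_i\}$ times a block of $s_i$ terms without decreasing the expected loss. The expected loss is convex in each of these factors and is minimized when that factor is zero. All of them may therefore be increased to $\Gamma=\max_iJ_i/s_i\ge1$. Finally, $\E(\Gamma-1)^2\le\sum_i\Var[J_i]/s_i^2\le\sum_i1/s_i$.
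\end{proof}

\section{Budgets and Optimality}\label{sec:budget}

The cost of Algorithm~\ref{alg:bal} is random, whereas the budgets in \cite{ggjw} must never be exceeded. This is easily addressed, because the number of evaluations at each level is known before they are made.

\begin{corollary}\label{cor:hard}
Let $0<\delta<1$ and $q_i'=4q_i/\delta^2$. Repeat line~\ref{line:draw} of Algorithm~\ref{alg:bal} until
\[
\sqrt{n_i}\le H+C_1\sqrt{q_i'}\,\Lambda(H^2,q_i'),\qquad\text{where } H=\sqrt{\theta_in_{i+1}} .
\]
The resulting estimator $\tilde y_\delta$ always uses
\[
n_i\le\bigl(\sqrt{m_i}+C(k-i)\sqrt{q_i'}\,\Lambda(m_i,q_i')\bigr)^2
\]
evaluations of $f^i$. For every continuous convex $\ell\ge0$,
\[
\E\,\ell(\tilde y_\delta-y)\le(1-\delta)^{1-k}\inf_A\E\,\ell(\hat y_A-y).
\]
\end{corollary}

\begin{proof}
Condition on the inputs and the earlier levels. Let $b$ be the Bernoulli vector on $\supp X^{i+1}$ coupled with one draw of $x^i$, and put $D=C_1\sqrt{q_i}\,\Lambda(H^2,q_i)\ge1$. The size of $\supp b$ is at most $n_i$ almost surely, and it has mean $H^2$ and variance at most $H^2$. By Lemma~\ref{lem:thin},
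\[
\E(n_i-H^2)_+\le(\E n_i-H^2)+H\le3HD+D^2 .
\]
Markov's inequality gives $\sqrt{n_i}\le H+2D/\delta$ with probability at least $1-\delta$, and such a draw is accepted. The law of the modified run thus has density at most $(1-\delta)^{1-k}$ with respect to the original law, which proves the risk bound. The accepted values $\sqrt{n_i}$ satisfy \eqref{eq:rec} with $q_i'$ in place of $q_i$, so the same induction bounds $n_i$.
\end{proof}

For example, fix the models and their costs $w_i$, and let $\mathbf m$ be proportional to $p=\sum_iw_im_i$. As $p\to\infty$, Algorithm~\ref{alg:bal} has expected cost at most $p+O(p^{1/2}\log p)$. With $\delta=p^{-1/4}$, the estimator $\tilde y_\delta$ always costs at most $p+O(p^{3/4}\log p)$, and its risk factor is $1+O(p^{-1/4})$. It may be biased, but any bias is included in the risk bound.

It remains to ask whether the extra evaluations in \eqref{eq:count} are necessary. They are, up to logarithms, even if the nodes may be placed anywhere and the weights may be negative.

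\begin{theorem}\label{thm:lower}
Let $k=2$ and $q\ge2$, let $m=m_1$ be a positive integer multiple of $q$, and let $N\ge16m$. Let $Z$ be uniform on $[0,1]$, divide $[0,1]$ into $q$ equal intervals, and let $f^2$ list the indicators of the first $q-1$, so that $q_1=q$. Suppose that a random finitely supported signed measure $Q$ satisfies $\E\,\ell(Qf^1)\le\E\,\ell(\hat y_A)$ for all $d$, all bounded measurable $f^1:[0,1]\to\R^d$, all $A$, and all convex $\ell:\R^d\to\R$. Then
\[
\E|\supp Q|\ge m+\tfrac1{10}\sqrt{mq}.
\]
\end{theorem}

\begin{proof}
Put $\lambda=m/q$. Fix one of the intervals $I$, and let $n_I$ be the number of nodes of $Q$ in $I$. Divide $I$ into $M$ equal parts $I_1,\dots,I_M$, and set $x_l=mQ(I_l)$ and $t_l=mP_1(I_l)$. The hypothesis with $A=0$ gives $\E\ell(x)\le\E\ell(t)$ for all convex $\ell$. In particular $\E\sum_lx_l=\lambda$. The sum $J=\sum_lt_l$ is binomial with parameters $N$ and $\lambda/N$.

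Consider the convex functions
\[
\ell_1(x)=\max_{|E|\le\lambda}\sum_{l\in E}x_l,\qquad \ell_2(x)=\sum_l(x_l-1)_+ .
\]
Counting pairs of sample points in the same part gives $\E\ell_2(t)\le\lambda^2/(2M)=:\varepsilon$. Also $\ell_1(t)\le\min\{J,\lambda\}+\ell_2(t)$. Since $x$ has at most $n_I$ nonzero entries,
\begin{equation}\label{eq:two}
\sum_lx_l\le\ell_1(x)+\ell_2(x)+(n_I-\lambda)_+,\qquad \sum_lx_l\le n_I+\ell_2(x).
\end{equation}
The first inequality implies
\[
\E(n_I-\lambda)_+\ge\lambda-\E\min\{J,\lambda\}-2\varepsilon=\tfrac12\E|J-\lambda|-2\varepsilon .
\]
The variance $v$ of $J$ lies between $15\lambda/16$ and $\lambda$, and $\E(J-\lambda)^4\le3v^2+v$. H\"older's inequality therefore gives $\E|J-\lambda|\ge v/\sqrt{3v+1}\ge15\sqrt\lambda/32$.

Next take $f^1=\one_I$. This is a linear function of $\varphi_1$, so some $A$ gives $\hat y_A=P_2(I)$. The second inequality in \eqref{eq:two} and the hypothesis imply
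\[
\E(\lambda-n_I)_+\le\E(\lambda-mP_2(I))_++\varepsilon\le\frac{m}{2\sqrt{qN}}+\varepsilon\le\frac{\sqrt\lambda}8+\varepsilon .
\]
Subtracting and letting $M\to\infty$ yields $\E n_I\ge\lambda+7\sqrt\lambda/64$. Summing over the $q$ intervals proves the claim.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} holds for every $\mathbf m$, but the best $\mathbf m$ still depends on the correlations. If nothing is known and $w_1\ge\dots\ge w_k$, one may take $m_i=p/(kw_i)$, with $m_k$ rounded up. For square-integrable scalar models, the minimum of \eqref{eq:var} over $A$ is $\sum_i(v_i-v_{i-1})/m_i$. Here $v_0=0$, $v_k=\sigma_1^2$, and $v_i=\min_{A_i}\E[r_i^2]$ for $0<i<k$, so that the $v_i$ are nondecreasing. Every allocation $\mathbf m^*$ of cost at most $p$ has $m_i^*\le km_i$. Hence $\Var[\tilde y]\le k\,e(\mathbf m^*,\boldsymbol\alpha)$ for all such $\mathbf m^*$ and all $\boldsymbol\alpha$, with no statistical information used at any stage.
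\end{remark}

\section{Conclusion}

A multifidelity estimator has been presented which is a conditional expectation of MFMC with binomial sample sizes for all coefficients at once. For prescribed sample sizes and integrable models, it inherits every bound on a continuous convex risk that optimal tuning could provide. The expected excess of evaluations is additive, and for two models its order is optimal up to logarithms in the setting of Theorem~\ref{thm:lower}.

These results concern the number of model evaluations. The constants obtained are large, the weights involve integrals of log-concave densities in dimension at most $q_1$, and no claim is made about arithmetic complexity or numerical performance. Finding an efficient implementation and removing the logarithms from \eqref{eq:count} are left for future work.

\end{document}
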